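# Three Quarters of the Evidence: The Hard Problem of Theory Choice with Piecemeal Data

Claude

*Autonomous unpublished manuscript*

Lin has shown that the Markov equivalence class of a categorical causal Bayesian network can be learned almost everywhere, on a maximal domain, and locally uniformly, with no Faithfulness assumption. His learner observes all the variables together. This article determines how far that requirement can be relaxed for $K$ binary variables without hidden common causes. Given IID samples from every set of at most $k$ variables, Lin's ideal is achievable exactly when those sets make up more than three quarters of all sets of variables. So the least adequate $k$ is $K/2+(0.337\ldots)\sqrt K+O(1)$. For smaller $k$, even almost-everywhere convergence is impossible, with or without Faithfulness. For an arbitrary collection of studies of binary variables, covering more than three quarters of the sets is necessary, and covering more than five sixths is sufficient.

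**1. Introduction.** A patient will undergo only so many tests, and a respondent will answer only so many questions. So a science often knows its variables in pieces: one study measures these, another measures those, and no individual is measured on all of them. How large must the pieces be if we are to learn the causal structure of the whole?

The answer depends on what counts as learning. If a method must succeed in every causal state that satisfies the Faithfulness condition, then some study must measure everything (cf. Mayo-Wilson 2011). But Lin (2019) has proposed a different standard for what he calls the hard problem of theory choice, in which even unlimited data of the accessible kind underdetermine the truth. He asks for convergence to the truth almost everywhere, on a domain that cannot be enlarged, and with a kind of local uniformity. Following his diagram, I call this combination the **starred mode**. When all the variables are categorical and are observed together, the starred mode is achievable, and every method that achieves it succeeds in all faithful states (Lin 2019, theorem 2; Lin and Zhang 2020).

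I will show that, for binary variables, the first of these conclusions survives when each study measures little more than half of the variables. I will also find the exact study size at which it fails. The second conclusion fails as soon as every study omits a variable.

After an example (sec. 2) and a review of earlier work (sec. 3), I state the theorem (sec. 4) and prove it (secs. 5–7). The last section treats other collections of studies and variables with more than two values. Defined terms appear in boldface.

**2. The Problem Illustrated.** Take binary variables $X_1,\dots,X_K$ and two rival graphs. In $G^-$, the variables $X_3,\dots,X_K$ are pairwise adjacent, each is a parent of both $X_1$ and $X_2$, and there is no edge between $X_1$ and $X_2$. The complete graph $G^+$ adds the edge $X_1\to X_2$. So the rivals disagree on whether manipulating $X_1$ could affect $X_2$.

The only conditional independence that separates them says that $X_1$ and $X_2$ are independent given all the rest. A study that omits a variable cannot test it directly. Yet it may leave a trace. When $K=3$, the graph $G^-$ entails

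$$\operatorname{Cov}(X_1,X_2)\operatorname{Var}(X_3)=\operatorname{Cov}(X_1,X_3)\operatorname{Cov}(X_2,X_3).$$

Three studies of two variables each can check this equation, and it fails almost everywhere under $G^+$.

Counting suggests when to expect such a trace. The distributions Markov to $G^-$ have $\frac34 2^K-1$ free parameters. The marginals on at most $k$ variables have $\sum_{l\le k}\binom Kl-1$. If the second number is the larger, then $G^-$ constrains the marginals.

But the count leaves two questions open. First, $G^-$ might constrain the marginals even when it has parameters to spare, since many parameters could have the same observable effect. Second, we have to tell every graph from every inequivalent one, and small studies can make very different graphs look alike. Let $X_3,\dots,X_K$ be independent fair coins, and let $X_1$ and $X_2$ be copies of their parity, each flipped independently with a small chance. This distribution is Markov to $G^-$, which has every edge except the one between $X_1$ and $X_2$. In studies of at most $K-2$ variables, it looks exactly like a distribution whose graph has *only* that edge.

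**3. Earlier Answers.** Mayo-Wilson (2011, 2014) identified the problem of piecemeal induction. He showed that, over any set of variables, some causal theories can be distinguished only by measuring all the variables at once, and he studied how often piecemeal inquiry loses information. Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) describe what can be learned from independences with small conditioning sets. Methods that rely on such independences alone need $k=K$ to separate $G^-$ from $G^+$.

It is known that marginals carry further information. Budroni, Miklin, and Chaves (2016) ask when causal structures can be distinguished from limited marginals and give criteria for indistinguishability. A recent preprint studies recovery from marginal tables under Faithfulness, positivity, and a bound on the number of parents ("Causal Discovery from Batched Marginal Tables" 2026). There is also an analogue in physics: a generic pure quantum state is determined by its reduced states on just over half of the parties (Jones and Linden 2005).

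To my knowledge, none of this work determines the study size needed to learn almost everywhere when all graphs are candidates. Lin's standard is what raises that question. It permits failure in some faithful states, but it demands success nearly everywhere within each hypothesis, however dense or unusual its graph.

**4. The Three-Quarters Theorem.** The count in section 2 turns out to be exactly right, for all graphs at once.

> **Theorem 1.** Consider learning the Markov equivalence class of a causal Bayesian network on $K\ge2$ binary variables, with no hidden variables. Suppose that the data are IID, nonexperimental, nontemporal samples from every set of at most $k$ variables, where $1\le k\le K$. Let $c=2^{-K}\sum_{l\le k}\binom Kl$. Then:
>
> 1. If $c\le3/4$, no learning method converges to the truth almost everywhere. This remains so if $G^-$ and $G^+$ are the only candidates and Faithfulness is assumed.
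> 2. If $c>3/4$, some learning method achieves the starred mode, with all graphs as candidates and no Faithfulness assumption.
> 3. Every method that achieves the starred mode fails to converge to the truth in each state with a complete graph and a positive distribution whose $k$-variable marginals are shared by some distribution Markov to an incomplete graph. If $k<K$, some of these states are faithful.

By the Berry–Esseen theorem, the least adequate $k$ is $K/2+\frac12\Phi^{-1}(3/4)\sqrt K+O(1)$, where $\Phi$ is the standard normal distribution function. Here are some exact values.

| Variables in the system | 3 | 4 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|
| Variables needed per study | 2 | 3 | 3 | 6 | 12 | 53 |

The theorem bears on Lin's defense of the standard practice, which is to design methods that succeed in every faithful state. Suppose that $c>3/4$ and $k<K$.

> **Premise 1.** If the starred mode is achievable, the best methods achieve it.
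>
> **Premise 2.** It is achievable here, and achieving it requires failure in certain faithful states (parts 2 and 3).
>
> **Conclusion.** The best methods all fail in those faithful states.

So Lin's principle continues to give advice where the aim of the standard practice cannot be met. It prefers an incomplete graph to a complete one whenever an incomplete graph can account for the accessible marginals of a positive distribution, even if no independence has been observed.

**5. Definitions.** It costs little to work in the generality needed for section 8. Let $V=\{1,\dots,K\}$, and let each variable take values in $\{0,\dots,r-1\}$, with $r\ge2$. Write $\Omega_S$ for the set of joint values of the variables in $S$. Graphs are directed and acyclic. The **family** $\mathrm{fa}(v)$ consists of $v$ and its parents $\mathrm{pa}(v)$. A **sink** is a vertex with no children.

A **parameter** $\theta$ for $G$ is a list of tables $\theta_v(x_v\mid x_{\mathrm{pa}(v)})$, each summing to 1 over $x_v$. Their product is $P_\theta$. The nonnegative parameters give the compact set $\mathcal P_G$ of distributions Markov to $G$. The positive parameters correspond homeomorphically to the positive members of $\mathcal P_G$, which are open and dense in it.

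A **state** is a pair $(G,P)$ with $P\in\mathcal P_G$. It is **faithful** if every conditional independence in $P$ is entailed by $G$. The faithful distributions are open and dense in $\mathcal P_G$ (Meek 1995; Lin and Zhang 2020). Graphs are **Markov equivalent** if they entail the same conditional independences. This holds exactly when they have the same adjacencies and the same unshielded colliders (Verma and Pearl 1990). The **hypotheses** are the equivalence classes, and the class of $G$ carries the total variation topology of $\mathcal P_G$.

A **design** is a nonempty collection $\Delta$ of subsets of $V$ that is closed under taking subsets. It lists the sets that some study measures together. The **$k$-wise design** consists of all sets of size at most $k$. A data set of size $n$ contains $n$ observations of $X_S$ for each $S\in\Delta$, all independent. A **learning method** maps data sets to hypotheses.

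The modes of convergence are Lin's. A method **converges to the truth** in a state if its chance of giving the true hypothesis tends to 1. Such states form its **domain**. The starred mode has three components:

- **Almost everywhere:** within each hypothesis, the complement of the domain is nowhere dense.
- **Maximal domain:** no method has a strictly larger domain.
- **Adherent local uniformity:** each state in the domain has a neighborhood within its hypothesis on which the convergence is uniform.

Call a function **observable** if it is a sum of functions, each depending only on $x_S$ for some $S\in\Delta$. The observable functions form a space $\mathcal F(\Delta)$, with a basis consisting of the products $\prod_{v\in S}1[x_v=s_v]$ for $S\in\Delta$ and all $s_v\ne0$. Let $\mathbf S$ be a random set that includes each variable independently with chance $1-1/r$. The **coverage** of the design is

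$$c=\Pr[\mathbf S\in\Delta]=r^{-K}\dim\mathcal F(\Delta).$$

For binary variables, $c=|\Delta|/2^K$.

The **profile** $\pi(P)$ is the functional $f\mapsto E_Pf$ on $\mathcal F(\Delta)$. It lies in the affine space $\mathcal A$ of functionals that send the constant 1 to 1, and it determines the distribution of the data. So *no method converges to the truth in two states with the same profile and different hypotheses*. Write $\psi_G(\theta)=\pi(P_\theta)$.

One kind of function drives both halves of the proof. Take distinct $i,j$ and a set $R\subseteq V\setminus\{i,j\}$. Write $z$ for $x_R$ and $e_v$ for $1[x_v=1]$. A **probe** is a function

$$f=h\,(e_i-a)(e_j-b)=h\,e_ie_j-hb\,e_i-ha\,e_j+hab,\tag{1}$$

where $h,a,b$ are real functions of $z$. For $T\subseteq\{i,j\}$, let $\mathcal F_T=\mathcal F(\{S\subseteq R:S\cup T\in\Delta\})$, regarded as a space of functions of $z$; it is zero if there is no such $S$. The probe is observable if

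$$h\in\mathcal F_{ij},\qquad hb\in\mathcal F_i,\qquad ha\in\mathcal F_j,\qquad hab\in\mathcal F_\emptyset.\tag{2}$$

When $r=2$ the converse holds too, because a function of binary variables has a unique multilinear expansion.

**6. Proof of the Lower Bounds.** This section proves parts 1 and 3. The first lemma says what must be shown for part 1.

> **Lemma 1.** If the derivative of $\psi_{G^-}$ is onto the tangent space of $\mathcal A$ at some positive parameter, then no method converges almost everywhere in both $\mathcal P_{G^-}$ and $\mathcal P_{G^+}$, or in both of their faithful parts.

*Proof.* In either case, the method's domain would contain dense open sets $D^-\subseteq\mathcal P_{G^-}$ and $D^+\subseteq\mathcal P_{G^+}$. Near the given parameter, $\psi_{G^-}$ is an open map. So $\pi(D^-)$ contains a nonempty open set $O\subseteq\mathcal A$. Since $\mathcal P_{G^+}$ contains every distribution, $\pi^{-1}(O)$ is nonempty and open in it and hence meets $D^+$. The domain then contains two states with the same profile and different hypotheses. QED

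The next lemma uses symmetry to rule out wasted parameters. Regard $\Omega_R$ as a group under addition modulo $r$, and put $N=|\Omega_R|$.

> **Lemma 2.** Let $A_1,\dots,A_m$ be matrices whose columns are indexed by $\Omega_R$ and whose kernels are invariant under translation. Then there are disjoint sets $E_l\subseteq\Omega_R$, of total size $\min(N,\sum_l\operatorname{rank}A_l)$, such that the columns of $A_l$ indexed by $E_l$ are linearly independent.

*Proof.* Let $\rho_l(E)$ be the rank of the columns of $A_l$ indexed by $E$. The matroid union theorem (Schrijver 2003, chap. 42) says that the largest attainable total size is

$$\min_{E\subseteq\Omega_R}\Big(N-|E|+\sum_l\rho_l(E)\Big).$$

Every translate of a column basis of $A_l$ is again a column basis. A uniformly random translate meets $E$ in $|E|\operatorname{rank}A_l/N$ points on average, so $\rho_l(E)\ge|E|\operatorname{rank}A_l/N$. The minimum is therefore attained at $E=\emptyset$ or at $E=\Omega_R$. QED

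*Proof of Part 1 of Theorem 1.* Let $r=2$, and let $\Delta$ be *any* design with $c\le3/4$. Put $i=1$, $j=2$, and $R=\{3,\dots,K\}$. A positive member of $\mathcal P_{G^-}$ is freely specified by the distribution $q$ of $X_R$ and the functions $a(z)=E[e_1\mid z]$ and $b(z)=E[e_2\mid z]$.

*Step 1.* Suppose that the derivative of the profile is not onto at $(q,a,b)$. Then some nonconstant observable $f$ has an expectation that is stationary there. Expand it as

$$f=h\,(e_1-a)(e_2-b)+h_1(e_1-a)+h_2(e_2-b)+h_0,$$

with coefficients that depend on $z$. Varying the two conditional chances shows that $h_1=h_2=0$. Varying $q$ shows that $h_0$ is constant. So $h$ is a nonzero solution of (2). By lemma 1, it suffices to find $a,b$ with values in $(0,1)$ for which (2) has no such solution.

*Step 2.* For each $T\subseteq\{1,2\}$, choose a matrix $A_T$ with kernel $\mathcal F_T$. These kernels are invariant under translation, and the four ranks sum to $2^K-|\Delta|\ge2^{K-2}=N$. So lemma 2 partitions $\Omega_R$ into four sets $E_T$, each indexing independent columns of $A_T$.

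*Step 3.* Introduce four indeterminates $a_0(z),a_1(z),b_0(z),b_1(z)$ for each $z$. Form the matrix whose column $z$ stacks the four vectors

$$a_0b_0A_{12}^z,\qquad a_0b_1A_1^z,\qquad a_1b_0A_2^z,\qquad a_1b_1A_\emptyset^z,$$

where $A_T^z$ is column $z$ of $A_T$. For $z\in E_T$, set the indeterminates to zeros and ones so that only block $T$ survives. The columns are then independent. Hence some $N\times N$ minor is a nonzero polynomial, and it is nonzero at some point where $0<a_1<a_0$ and $0<b_1<b_0$ for every $z$. Divide each column by $a_0b_0$. The result is the matrix of the system (2) for $a=a_1/a_0$ and $b=b_1/b_0$, and its kernel is zero. QED

*Proof of Part 3 of Theorem 1.* The first claim adapts Lin's argument for sacrificing unfaithful states. Let $P$ be positive, with $\pi(P)\in\pi(\mathcal P_H)$ for an incomplete graph $H$. Suppose that a starred method converges to the truth in $(G^+,P)$. By local uniformity, it does so on an open set $O$ of positive distributions containing $P$. The set $\pi(O)$ is open in $\mathcal A$, so its preimage in $\mathcal P_H$ is nonempty and open. By almost-everywhere convergence, this preimage meets the domain. Again the domain contains two states with the same profile and different hypotheses, which is impossible.

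For the second claim, take a positive $Q$ faithful to $G^-$ and put $P(x)=Q(x)+\varepsilon\prod_v(2x_v-1)$. All proper marginals of $P$ and $Q$ agree. For small $\varepsilon>0$, $P$ is positive and retains every conditional dependence of $Q$. For each $z$, the determinant of the $2\times2$ table $P(x_1,x_2,z)$ is $\pm\varepsilon Q(X_R=z)\ne0$. So the one nontrivial independence of $Q$ is destroyed, and $P$ is faithful to $G^+$. QED

**7. Proof of Achievability.** Allow parameters to be complex, and let $Z_G$ be the Zariski closure of the image of the polynomial map $\psi_G$. It is an irreducible variety, defined by all the equations that $G$ imposes on profiles. Any nonempty open set of positive parameters is Zariski dense among all parameters, so its image has the same closure $Z_G$. In particular, equivalent graphs have the same variety.

The main task is to prove the converse. Comparing models through their varieties and tangent spaces is standard in algebraic statistics (Evans 2018; Sullivant 2018). The difficulty here is that the equations of $Z_G$ are not available in usable form. Instead I use the fact that a sink can be overwritten by a constant, or by a copy of a parent, without violating the Markov condition. Probes will show that a rival graph with the same variety must accommodate the same operations.

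Call a design **rich** if, for all $i,j,R,a,b$ as in (1), there is an $h\ne0$ for which both $h(e_i-a)(e_j-b)$ and $h(e_i-a)(e_i-b)$ are observable. Define the **imbalance** of a design by

$$\beta=\max_{i\ne j}\ \Pr\big[\mathbf S'\cup\{j\}\in\Delta\text{ and }\mathbf S'\cup\{i\}\notin\Delta\big],\qquad\mathbf S'=\mathbf S\setminus\{i,j\}.$$

The $k$-wise design has $\beta=0$.

> **Lemma 3.** If $c>(3+\beta)/4$, the design is rich. Moreover, every design has $\beta\le2(1-c)$.

*Proof.* Impose (2), but strengthen its third condition by allowing only those sets $S$ for which both $S\cup\{i\}$ and $S\cup\{j\}$ belong to $\Delta$. Then the probe is observable, and so is

$$h(e_i-a)(e_i-b)=(h-ha-hb)e_i+hab.$$

For $S\subseteq V\setminus\{i,j\}$, let $\nu_0(S)$ count the sets $T\subseteq\{i,j\}$ with $S\cup T\notin\Delta$. Put

$$\nu(S)=\nu_0(S)+1\big[S\cup\{j\}\in\Delta,\ S\cup\{i\}\notin\Delta\big].$$

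For $S\subseteq R$, this is the number of our four conditions that disallow $S$. So the conditions amount to at most $|\Omega_R|\,E\nu(\mathbf S\cap R)$ homogeneous linear equations in the $|\Omega_R|$ values of $h$.

The function $\nu$ is increasing, being a sum of four increasing indicators. Hence $E\nu(\mathbf S\cap R)\le E\nu(\mathbf S')\le E\nu_0(\mathbf S')+\beta$. Now $\frac14E\nu_0(\mathbf S')$ is the chance that $\mathbf S$ falls outside $\Delta$ when the inclusion chances of $i$ and $j$ are lowered to $1/2$. So $E\nu_0(\mathbf S')\le4(1-c)$. If $4(1-c)+\beta<1$, there are fewer equations than unknowns, and a nonzero solution exists.

For the last claim, note that $\nu_0(S)=2$ whenever the displayed indicator equals 1. QED

Let $v$ be a sink of $G$. An **overwriting** of $v$ is a map $\tau:\Omega_V\to\Omega_V$ that replaces $x_v$ by a fixed value, or by $x_u$ for a fixed $u\in\mathrm{pa}_G(v)$, and leaves the other coordinates alone.

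> **Lemma 4.** Suppose that $Z_G=Z_H$. Then the parameters $\theta$ in some nonempty Zariski open set $\mathcal U$ of parameters for $H$ have the following property. Let $\tau$ be an overwriting of a sink of $G$, and let $f$ and $f\circ\tau$ be observable. If the expectation of $f$, as a function of the parameter for $H$, is stationary at $\theta$, then $E_\theta[f\circ\tau]=E_\theta f$.

*Proof.* Write $Z$ for the common variety. I use two standard facts about complex polynomial maps (Harris 1992, lectures 3 and 14). The image contains a nonempty Zariski open subset of its closure, and the derivative is onto the tangent space of that closure on a nonempty Zariski open set. So we can choose $\mathcal U$ such that, for $\theta\in\mathcal U$:

- $\psi_H(\theta)$ is a smooth point of $Z$;
- the derivative of $\psi_H$ at $\theta$ is onto the tangent space of $Z$ there;
- $\psi_H(\theta)=\psi_G(\eta)$ for some complex parameter $\eta$.

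Stationarity then says that $f$, as a linear form on profiles, vanishes on this tangent space.

Replace the table $\eta_v$ of the overwritten sink by $(1-\varepsilon)\eta_v+\varepsilon1[x_v=\tau(x)_v]$. As $\varepsilon$ varies, the profile traces a line in $Z$ through $\psi_H(\theta)$. Since $v$ is a sink, the derivative of $f$ along the line is $E_\eta[f\circ\tau]-E_\eta f$, where $E_\eta$ means summation against $P_\eta$. This derivative must be zero. Both functions are observable, so $E_\eta$ may be replaced by $E_\theta$. QED

Lemma 4 concerns an average over $z$, and the weight $h(z)$ in a probe may change sign. To exclude cancellation, I need to vary the distribution of $z$ while keeping the probe fixed and staying within the same causal model. The next lemma does this, even when $z$ includes effects of the variable being predicted.

> **Lemma 5.** Let $\theta$ be a positive parameter for a graph on $R\cup\{w\}$, where $w\notin R$. Suppose that, for each child $d$ of $w$ and each setting $y$ of its other parents, the $r\times r$ matrix $\Theta_{d,y}=(\theta_d(x_d\mid x_w,y))_{x_w,x_d}$ is invertible. Then every neighborhood of $\theta$ contains parameters that leave the conditional distribution of $X_w$ given $X_R$ unchanged and whose marginals on $R$ span $\mathbb R^{\Omega_R}$.

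*Proof.* For each child $d$ of $w$, choose $t_d\in\mathbb R^r$ near $(1,\dots,1)$. Put $\sigma_d(\cdot,y)=\Theta_{d,y}^{-1}t_d$ and

$$\theta'_d(x_d\mid x_w,y)=\theta_d(x_d\mid x_w,y)\,\frac{\sigma_d(x_d,y)}{t_d(x_w)}.$$

This sums to 1 over $x_d$. Put $\theta'_w=\theta_w\prod_dt_d(x_w)/n_t$, where the normalizer $n_t$ depends only on $x_{\mathrm{pa}(w)}$. For each $u\in R$ that is not a child of $w$, choose $s_u\in\mathbb R^r$ near zero, and put $\theta'_u=(\theta_u+s_u(x_u))/(1+\sum_x s_u(x))$. The parameter $\theta'$ tends to $\theta$ as all $t_d\to(1,\dots,1)$ and all $s_u\to0$.

In the product of the new tables, the factors $t_d(x_w)$ cancel. So $P_{\theta'}/P_\theta$ does not depend on $x_w$, and the conditional distribution of $X_w$ is unchanged. Up to a positive constant, the new marginal on $R$ is

$$\frac{\gamma(z)}{n_t}\prod_d\sigma_d\prod_u\big(\theta_u+s_u(z_u)\big),\qquad\text{where }\gamma=\sum_{x_w}\theta_w\prod_d\theta_d>0.$$

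Suppose that $\xi\in\mathbb R^{\Omega_R}$ is orthogonal to all these marginals. Fix a value $z_u$ for every nonchild $u$, and extract the coefficient of $\prod_us_u(z_u)$ from the orthogonality relation. The parents of $w$ are among the nonchildren, so $n_t$ can now be cancelled. What remains is

$$\sum\xi\gamma\prod_d\sigma_d=0,$$

summed over the values of the children. This identity is multilinear in the vectors $t_d$, so it holds for all of them.

Let each $t_d$ range over the standard basis of $\mathbb R^r$. If $w$ has $m$ children, this gives $r^m$ functions $\prod_d\sigma_d$ of their values. These functions are linearly independent. To see this, take the last child $d$ in a topological order and fix the values of the others. Only $\sigma_d$ involves $x_d$, and its $r$ versions are the columns of an invertible matrix. So a vanishing linear combination splits into $r$ vanishing combinations for the first $m-1$ children, and induction applies.

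The $r^m$ functions therefore form a basis, and $\xi\gamma$ vanishes at the fixed values of the nonchildren. Those values were arbitrary, so $\xi=0$. QED

> **Lemma 6.** If the design is rich and $Z_G=Z_H$, then $G$ and $H$ are Markov equivalent.

*Proof.* Use induction on the number of variables; one variable is trivial. Fix a sink $v$ of $G$ and a topological order of $H$. Parents, children, and families refer to $H$ unless otherwise indicated.

*Step 1: A missing edge of $H$ gives a pointwise identity.* Let $w$ precede $j$, with $w$ and $j$ nonadjacent in $H$. Let $R$ consist of the predecessors of $j$ other than $w$, so that $\mathrm{pa}(j)\subseteq R$. Choose a positive $\theta\in\mathcal U$ whose tables on $R\cup\{w\}$ satisfy the hypothesis of lemma 5. These requirements exclude only a proper algebraic set, and we remain free to avoid finitely many others.

Put $a(z)=E_\theta[e_w\mid z]$ and $b(z)=E_\theta[e_j\mid z]$, and consider a probe $f=h(e_w-a)(e_j-b)$. Under any positive parameter $\theta'$ for $H$, the variables $X_w$ and $X_j$ are independent given $X_R$. So, with primes marking the quantities computed under $\theta'$,

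$$E_{\theta'}f=\sum_zq'(z)\,h(z)\,\big(a'(z)-a(z)\big)\big(b'(z)-b(z)\big).$$

This expectation is zero and stationary wherever $a'=a$ and $b'=b$.

Let $\tau$ be an overwriting of $v$. Suppose that $f$ and $f\circ\tau$ are observable and that $f\circ\tau$ depends only on $z,x_w,x_j$. Vary the tables on $R\cup\{w\}$ as in lemma 5, staying in $\mathcal U$. The conditional distribution of $(X_w,X_j)$ given $X_R$ stays fixed, and lemma 4 gives $E_{\theta'}[f\circ\tau]=0$ throughout. Since the marginals $q'$ span $\mathbb R^{\Omega_R}$,

$$E_\theta[f\circ\tau\mid X_R=z]=0\quad\text{for every }z.\tag{3}$$

*Step 2: Every parent of $v$ in $G$ is adjacent to $v$ in $H$.* Suppose that $u\in\mathrm{pa}_G(v)$ is not. Apply step 1 with $\{w,j\}=\{u,v\}$, and let $\tau$ copy $x_u$ into $x_v$. Richness supplies an $h\ne0$ with $f$ and $f\circ\tau$ observable. Then (3) says that $h(z)\operatorname{Var}_\theta(e_u\mid z)=0$ for every $z$. The variances are positive, which is a contradiction.

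*Step 3: If $j$ is a child of $v$, and $d$ is $v$ or an earlier child of $v$, then $\mathrm{fa}(d)\subseteq\mathrm{pa}(j)$.* Suppose instead that $w\in\mathrm{fa}(d)\setminus\mathrm{pa}(j)$. Then $w$ precedes $j$ and is not adjacent to it, so step 1 applies, with $v\in R$.

We can choose $\theta$ so that both $a(z)$ and $b(z)$ change whenever $z_v$ alone is changed. It is enough to check that none of these differences is identically zero as a rational function of $\theta$. For $b$ this is clear, since $v\in\mathrm{pa}(j)$. For $a$, take an injective, nowhere-zero function $\zeta$ on $\{0,\dots,r-1\}$ whose values sum to zero. Make every table uniform except

$$\theta_d=\frac1r+\varepsilon\prod_{y\in\{v,w,d\}}\zeta(x_y),$$

where $\varepsilon>0$ is small and each distinct vertex occurs once in the product. Then $a(z)=1/r+\varepsilon\zeta(1)\prod_{y\in\{v,d\}\setminus\{w\}}\zeta(z_y)$, which changes with $z_v$.

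By richness, choose an observable probe with $h(z^*)\ne0$ for some $z^*$. Let $\tau$ set $x_v$ to the constant $z_v^*$. Substituting a constant preserves observability. Take $z$ to differ from $z^*$ exactly at $v$. Then (3) reads

$$h(z^*)\big(a(z)-a(z^*)\big)\big(b(z)-b(z^*)\big)=0,$$

although all three factors are nonzero.

*Step 4: The graphs $G-v$ and $H-v$ are Markov equivalent.* Step 3 lets us sum out $v$ in $H$ without creating edges. (Such vertices are called removable by Mokhtarian et al. [2021].) Explicitly, let $d_0=v$, list its children in order as $d_1,\dots,d_m$, and, for a positive parameter, put

$$\lambda_l=\sum_{x_v}\theta_{d_0}\cdots\theta_{d_l}.$$

Then $\lambda_0=1$ and $\sum_{x_{d_l}}\lambda_l=\lambda_{l-1}$. By step 3, $\lambda_l/\lambda_{l-1}$ is a table for $d_l$ given $\mathrm{pa}(d_l)\setminus\{v\}$. The product of these tables is $\lambda_m$, so the marginal on $V\setminus\{v\}$ is Markov to $H-v$. Conversely, any positive member of $\mathcal P_{H-v}$ arises in this way, by adding an independent $X_v$. The corresponding statements for the sink $v$ of $G$ are immediate.

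Give $V\setminus\{v\}$ the design $\{S\in\Delta:v\notin S\}$, which is still rich. By the preceding paragraph, the equations of $Z_{H-v}$ are exactly those equations of $Z_H$ that involve only this smaller design, and likewise for $G$. Hence $Z_{G-v}=Z_{H-v}$, and the induction hypothesis applies.

*Step 5: The graphs $G$ and $H$ are Markov equivalent.* By steps 2 and 4, every adjacency of $G$ is an adjacency of $H$. The same argument with the graphs interchanged shows that their adjacencies agree.

An unshielded collider of $G$ that avoids $v$ occurs in $H$, by step 4. Any other has the form $u\to v\leftarrow u'$, because $v$ is a sink. Here $u$ and $u'$ are nonadjacent neighbors of $v$ in $H$. If either were a child of $v$ in $H$, the later of the two would be a child, and step 3 would make the earlier one its parent. So both are parents of $v$, and the collider occurs in $H$. Interchanging the graphs once more completes the proof. QED

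It remains to construct the learner.

> **Lemma 7.** If the design is rich, the starred mode is achievable.

*Proof.* List the hypotheses in order of nondecreasing $\dim Z_G$. Estimate the profile, in the basis of section 5, by the vector $\hat\pi_n$ of relative frequencies. By Chebyshev's inequality, $\|\hat\pi_n-\pi(P)\|\le n^{-1/4}$ with a chance that tends to 1 uniformly in $P$. Let $M$ give the first hypothesis for which $\pi(\mathcal P_G)$ is within $n^{-1/4}$ of $\hat\pi_n$, or the last hypothesis if there is none.

Let $D_G$ consist of those $P\in\mathcal P_G$ whose profile belongs to no earlier set $\pi(\mathcal P_H)$. The earlier sets are compact. So each $P\in D_G$ has a neighborhood in $\mathcal P_G$ whose profiles are bounded away from them, and $M$ converges to the truth uniformly on that neighborhood.

If $P\in\mathcal P_G\setminus D_G$, take the first $H$ with $\pi(P)\in\pi(\mathcal P_H)$. Then $P$ shares its profile with a member of $D_H$. So no method that converges to the truth on $D_H$ does so in $(G,P)$. It follows that the sets $D_G$ make up the domain of $M$, that this domain is maximal, and that $M$ has adherent local uniformity.

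Finally, $\mathcal P_G\setminus D_G$ is a finite union of closed sets, one for each earlier $H$. If one of them had interior points, an open set of positive parameters for $G$ would map into $Z_H$. That would give $Z_G\subseteq Z_H$. But $Z_H$ is irreducible and $\dim Z_H\le\dim Z_G$, so $Z_G=Z_H$, contrary to lemma 6. Thus $M$ converges almost everywhere. QED

*Proof of Part 2 of Theorem 1.* The $k$-wise design has $\beta=0$. Apply lemmas 3 and 7. QED

**8. Closing: A More General Result.** Studies need not all be the same size, and variables need not be binary. Call a design **transitive** if any variable can be sent to any other by a permutation of $V$ that preserves the design. Rotating questionnaires are an example.

> **Theorem 2.** Consider the learning problem of theorem 1, but let all $K\ge2$ variables have the same number $r\ge2$ of values, and let the data come from any design, with coverage $c$ and imbalance $\beta$. Then:
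>
> 1. The starred mode is achievable if $c>(3+\beta)/4$, and in particular if $c>5/6$.
> 2. For $r=2$, almost-everywhere convergence is unachievable if $c\le3/4$. If $r=2$ and the design is transitive, the starred mode is achievable when $c>3/4+1/(4\sqrt K)$.
> 3. For the $k$-wise design, the starred mode is achievable if $k\ge(1-1/r)K+\sqrt K$, and almost-everywhere convergence is unachievable if $k\le(1-1/r)K-\sqrt K-2$.

*Proof.* Part 1 follows from lemmas 3 and 7. The first claim of part 2 was proved in section 6.

For the second claim of part 2, let $F(S)$ be $-1$ on $\Delta$ and $1$ elsewhere, and let $\chi_i(S)$ be $1$ if $i\in S$ and $-1$ otherwise. Since $F$ is increasing, $I_i=E[F(\mathbf S)\chi_i(\mathbf S)]$ is the chance that changing whether $i\in\mathbf S$ changes whether $\mathbf S\in\Delta$. This happens whenever the event in the definition of $\beta$ occurs for $i$ and some $j$, so $\beta\le\max_iI_i$. The $\chi_i$ are orthonormal, so $\sum_iI_i^2\le1$. Transitivity makes the $I_i$ equal. Hence $\beta\le1/\sqrt K$, and part 1 applies.

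For part 3, note that $|\mathbf S|$ has mean $(1-1/r)K$ and variance at most $K/4$. Under the first condition on $k$, Cantelli's inequality gives $c\ge4/5$, and $\beta=0$.

Under the second condition, let $R=\{3,\dots,K\}$. The variance of $|\mathbf S\cap R|$ is at most $K/r$, so Chebyshev's inequality gives $\Pr[|\mathbf S\cap R|\le k]\le1/r$. That is, $\dim\mathcal F_\emptyset\le|\Omega_R|/r$. Apply lemma 2 to $r$ copies of a matrix whose rows are a basis of $\mathcal F_\emptyset$. After distributing any leftover points, we obtain a partition $E_0,\dots,E_{r-1}$ of $\Omega_R$ such that no nonzero member of $\mathcal F_\emptyset$ vanishes on an entire cell.

Let $B=\{x:x_R\in E_{x_1}\}$. Every distribution supported on $B$ is Markov to $G^-$, since it makes $X_1$ a function of $X_R$. If an observable $f$ vanishes on $B$, then each section $f(x_1,x_2,\cdot)\in\mathcal F_\emptyset$ vanishes on $E_{x_1}$, so $f=0$. The profiles of the distributions on $B$ therefore form a convex set contained in no hyperplane of $\mathcal A$, and such a set has interior points. By Sard's theorem, the derivative of $\psi_{G^-}$ is onto at some parameter. Its minors are polynomials, so it is onto at some positive parameter. Now apply lemma 1. QED

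These results concern what can be learned in the limit; they make no claim of computational or statistical efficiency. They also leave two questions open. I have not settled whether coverage above three quarters suffices for every binary design, however imbalanced. Nor have I treated variables with unequal numbers of values, where the square matrices of lemma 5 are unavailable. But for binary variables and studies limited only by their size, the boundary of Lin's solution is exact: the studies must cover more than three quarters of the sets of variables.
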